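\documentclass[a4paper, 11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tX}{\tilde{X}}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1: }}{\hfill$\square$\bigskip}

\begin{document}

\title{\bf Limits of Bounded-Influence Estimation by Additive Objective Functions under Covariate-Dependent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum density power divergence estimator of Ghosh and Basu for censored regression has an objective function and can have bounded influence, but its Kaplan-Meier weights fail when the censoring depends on the covariates. We determine how much robustness can be kept if the weighted objective function is replaced by a sum of smooth losses, one per subject, that is Fisher consistent under all such censoring. We consider accelerated failure time models with continuous, square integrable covariates, unrestricted regression coefficients, and a scale known up to a factor $K$. As $K\to\infty$, the smallest worst-case gross-error sensitivity, evaluated at uncensored data and in units of the scale, is $K^{1/2}$ in the Weibull model, $K^{2/3}$ in the log-normal model and $K$ in the log-logistic model, up to logarithmic factors. The lower bound assumes neither equivariance nor convexity, and a likelihood with a clipped hazard attains it. In particular, no such objective function has a bounded, equivariant influence function. In contrast, the sensitivity can be bounded uniformly if the scale is known, or if only an estimating equation is required.
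\end{abstract}

\textbf{Keywords:} Covariate-Dependent Censoring; Gross-Error Sensitivity; Lower Bound; Density Power Divergence; Accelerated Failure Time Model.

\section{Introduction}\label{SEC:intro}

In many survival studies the length of follow-up depends on the characteristics of the subject, and some records are grossly wrong. Let $T$ be the logarithm of a life-time, $X$ a vector of stochastic covariates and $C\in(-\infty,\infty]$ a censoring time on the same scale. We observe $n$ independent copies of
$$
X,\qquad Z=\min(T,C),\qquad \delta=I(T\le C),
$$
and wish to estimate the parameter $\theta$ of a model for $T$ given $X$.

Ghosh and Basu (2017), extending Basu et al.~(2006), estimate $\theta$ by minimizing the density power divergence of Basu et al.~(1998), with the observations weighted as in Stute (1993). They stress two properties of this estimator. Its influence function can be bounded in both the response and the covariates. Also, unlike a general M-estimator, it has an objective function, which decides between multiple roots. Their theory rests on Stute's conditions, that $T$ and $C$ are independent and $P(T\le C|X,T)=P(T\le C|T)$. They note that bias may arise when the censoring depends on $X$, and suggest that robust inference then calls for a semi-parametric model.

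We ask how far the two properties can be kept when $C$ is only assumed to be independent of $T$ given $X$. The weights have to go, since with normal covariates they make every non-zero, bounded, continuous estimating function biased under some such censoring (Proposition \ref{PROP:KM}). The natural replacement is an additive objective function
\begin{equation}\label{EQ:obj}
H_n(\theta)=\frac1n\sum_{i=1}^n\rho_{\delta_i}(X_i,Z_i;\theta)
\end{equation}
that is Fisher consistent whatever the censoring may be. We call it {\it censoring-free}. The negative log-likelihood is an example, and the question is how robust such a function can be.

We answer this for the three accelerated failure time (AFT) models named by Ghosh and Basu, with continuous, square integrable covariates. Let the regression coefficients be unrestricted and let the scale lie in $[1,K]$. Let $\Gamma^*(K)$ be the smallest worst-case gross-error sensitivity, in units of the scale, of a smooth censoring-free objective function. Theorem \ref{THM:main} states that, for all large $K$,
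\begin{equation}\label{EQ:kappa}
\frac{K^\kappa}{(\log K)^3}\le\Gamma^*(K)\le K^\kappa(\log K)^8,
\qquad
\kappa=\left\{\begin{array}{ll}1/2&\mbox{(Weibull)},\\ 2/3&\mbox{(log-normal)},\\ 1&\mbox{(log-logistic)}.\end{array}\right.
\end{equation}
The sensitivity is evaluated at uncensored data, so the loss is incurred even when no censoring takes place. The losses $\rho_0$ and $\rho_1$ may depend on $K$ and on the distribution of $X$, and they need not be convex, equivariant or functions of the residual. Letting $K\to\infty$ shows that a bounded, equivariant influence function is impossible. There is no such obstruction when the scale is known, as in the exponential regression model, or when no objective function is required (Sections \ref{SEC:known} and \ref{SEC:Z}).

The closest earlier work is constructive. Hjort (1992) studied influence functions and weighted martingale estimating equations in parametric survival models. Del\'eamont and Ronchetti (2022) studied M-estimators with bounded influence for censored data, and Locatelli et al.~(2011) gave robust AFT estimators built from an initial high breakdown fit. Ghosh and Basu (2018) proposed an objective function of the form (\ref{EQ:obj}) for parametric proportional hazards models. Dawid and Musio (2014, Section 3.5) described Bregman scores of the hazard that remain proper under unspecified non-informative censoring, and our upper bound uses a member of their family. Rindt et al.~(2022) showed that several popular survival scores are not proper. The scores of Yanagisawa (2023) and Jonkers et al.~(2026) regain propriety through weights that involve the life-time or the censoring distribution.

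We know of no earlier lower bound on the sensitivity of censoring-free objective functions. The general idea that integrability conditions leave fewer objective functions than estimating equations is due to the elicitation literature; see Fissler and Ziegel (2016). Dimitriadis et al.~(2020) used it to exhibit a gap in efficiency for multiple quantiles and related functionals. Lemma \ref{LEM:weight} is an argument of this kind. The main work of the present paper is the quantitative analysis that follows it.

Section \ref{SEC:prelim} describes the models and examines the Kaplan-Meier weights. Section \ref{SEC:free} defines censoring-free objective functions and gives three examples. The main theorem is stated and proved in Section \ref{SEC:main}. Section \ref{SEC:ext} contains two extensions, and Section \ref{SEC:concl} closes with the limits of the result.

\section{Preliminary Concepts and Results}\label{SEC:prelim}

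\subsection{The Accelerated Failure Time Models}

Write $\tx=(1,x^\top)^\top$ and $e_0=(1,0,\ldots,0)^\top$, and let $|\cdot|$ be the Euclidean norm. The model is
$$
T=\tX^\top\beta+\sigma\epsilon,\qquad \theta=(\beta,\sigma)\in\R^{p+1}\times(0,\infty).
$$
We assume the following throughout.
\begin{itemize}
\item[(B1)] The covariate $X\in\R^p$, $p\ge1$, has a Lebesgue density and finite second moments, and is independent of $\epsilon$. Its support is denoted by $\mathcal X$.
\item[(B2)] The error $\epsilon$ is standard (minimum) extreme value, normal or logistic. The life-time is then Weibull, log-normal or log-logistic, and $\kappa$ is given by (\ref{EQ:kappa}).
\item[(B3)] The variables $C$ and $T$ are independent given $X$.
\end{itemize}
We put $\Theta_K=\R^{p+1}\times[1,K]$ and $L=\log K$. Any scale range $[\sigma_0,K\sigma_0]$ reduces to this one on dividing $T$ by $\sigma_0$. The symbol $\lesssim$ hides a constant that depends only on the distributions of $X$ and $\epsilon$.

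Let $f$, $S$ and $h=f/S$ be the density, survival function and hazard of $\epsilon$, and let $g=h'/h$. In terms of the residual $z=(t-\tx^\top\beta)/\sigma$, the hazard of $T$ is $\lambda_\theta(t|x)=h(z)/\sigma$. With $\nabla$ denoting the gradient in $\theta$,
\begin{equation}\label{EQ:v}
\nabla\log\lambda_\theta(t|x)=-\frac{v(x,z)}{\sigma},\qquad
v(x,z)=\begin{pmatrix}g(z)\tx\\ m(z)\end{pmatrix},\qquad m(z)=1+zg(z).
\end{equation}

For the extreme value law, $h(z)=e^z$ and $g=1$. For the logistic law, $h(z)=1/(1+e^{-z})$ and $g=S$. For the normal law, $g(z)=h(z)-z$ and $0<h'<1$ (Sampford, 1953), and the usual bounds on Mills' ratio give
\begin{equation}\label{EQ:mills}
(1+z)^{-1}\lesssim g(z)\le\min(1,1/z),\qquad z>0.
\end{equation}
In all three cases $f$ is strictly log-concave, $f(z)\lesssim e^{-z}$, and $g$ is positive and non-increasing with $g(z)\lesssim1+|z|$. Hence $h$ increases from $0$ to $h(\infty)$, and
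\begin{eqnarray}
&&h(z)\le h(z')e^{g(0)(z-z')}\qquad\mbox{for } z\le z'\le0,\label{EQ:left}\\
&&1\lesssim|v(x,z)|\lesssim|\tx|(1+z^2).\label{EQ:vsize}
\end{eqnarray}
The lower bound in (\ref{EQ:vsize}) holds because $m(z)\ge1$ for $z\ge0$ and $g(z)\ge g(0)$ for $z\le0$.

Finally, if $E_\theta|k(X,T)|<\infty$, then (B3) gives the standard identity
\begin{equation}\label{EQ:comp}
E_\theta[\delta\,k(X,Z)]=E_\theta\int_{-\infty}^Zk(X,t)\lambda_\theta(t|X)\,dt.
\end{equation}

\subsection{Kaplan-Meier Weights under Covariate-Dependent Censoring}

Our negative results need only very simple censoring. Fix $\pi\in(0,1)$, however small. For a bounded Borel set $B$ and $c\in\R$, the {\it scheme} $(B,c)$ gives each subject with $X\in B$ the censoring time $C=c$, independently with probability $\pi$. All other subjects have $C=\infty$. The choice $B=\emptyset$ gives uncensored data.

The M-estimators of Ghosh and Basu (2017) solve $\int\psi\,d\widehat G=0$, where $\widehat G$ is Stute's estimator of the distribution of $(X,T)$. It places on each uncensored observation the corresponding jump of the Kaplan-Meier estimator.

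\begin{proposition}\label{PROP:KM}
Let $\mathcal X=\R^p$, let $\theta$ have a non-zero slope, and let $\psi(x,t)$ be bounded and continuous. If $\int\psi\,d\widehat G\to0$ in probability at $\theta$ under every scheme $(B,c)$, then $\psi=0$.
\end{proposition}

\begin{pf}
Each failure before $c$ has weight $1/n$, and the remaining mass is shared equally among the later observed failures. So the limit of $\int\psi\,d\widehat G$ is
$$
E[\psi;T\le c]+\frac{E[\psi;T>c]-\pi E[\psi;T>c,X\in B]}{1-\pi P(X\in B|T>c)}.
$$
Taking $B=\emptyset$ gives $E\psi=0$. For general $B$ we then get $E[\psi;T>c,X\in B]=P(X\in B|T>c)E[\psi;T>c]$. By continuity, $\bar\psi(c)=E[\psi|T>c,X=x]$ does not depend on $x$. Differentiation in $c$ gives
$$
\bar\psi'(c)=\lambda_\theta(c|x)\{\bar\psi(c)-\psi(x,c)\}.
$$
As $\tx^\top\beta\to\infty$ the right side tends to zero. Thus $\bar\psi$ is constant and $\psi=\bar\psi=E\psi=0$.
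\end{pf}

\section{Censoring-Free Objective Functions}\label{SEC:free}

\subsection{General Set-up and Estimating Equations}

Consider (\ref{EQ:obj}) and write $\psi_\delta=\nabla\rho_\delta$. Let $u_\theta$ be the score function of $T$ given $X$.

\begin{definition}\label{DEF:free}
The pair $\rho=(\rho_0,\rho_1)$ is a censoring-free objective function on a parameter set $\Theta$ if the following conditions hold.
\begin{itemize}
\item[(C1)] The gradients $\psi_0$ and $\psi_1$ exist and are continuous on $\mathcal X\times\R\times\Theta$, with one-sided derivatives at the boundary of $\Theta$.
\item[(C2)] $E_\theta\,\psi_\delta(X,Z;\theta)=0$ for all $\theta\in\Theta$, under every scheme $(B,c)$.
\item[(C3)] The matrix $\Lambda(\theta)=-E_\theta[\psi_1(X,T;\theta)u_\theta(X,T)^\top]$ exists and is positive definite for all $\theta\in\Theta$.
\end{itemize}
\end{definition}

When derivatives and expectations can be interchanged, (C2) is the first order condition for Fisher consistency, and $\Lambda(\theta)$ is the Hessian of the expected loss for uncensored data. Condition (C3) then says that the minimum is non-degenerate.

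The influence function at uncensored data is $-\Lambda(\theta)^{-1}\psi_1(x,t;\theta)$ (Hampel et al., 1986). This is also the quantity by which Ghosh and Basu (2017) assess robustness.

\begin{definition}\label{DEF:sens}
The gross-error sensitivity of $\rho$ at $\theta$, in units of the scale, is
$$
\Gamma(\rho,\theta)=\frac1\sigma\sup_{x\in\mathcal X,\,t\in\R}\left|\Lambda(\theta)^{-1}\psi_1(x,t;\theta)\right|.
$$
The optimal sensitivity is $\Gamma^*(K)=\inf_\rho\sup_{\theta\in\Theta_K}\Gamma(\rho,\theta)$, where the infimum is over all censoring-free objective functions on $\Theta_K$.
\end{definition}

A robust estimator normally weights an observation according to its residual. The next lemma shows that a censoring-free objective function can use the parameter in its weights only through the hazard $h(z)/\sigma$.

\begin{lemma}\label{LEM:weight}
Let (C1) and (C2) hold on $\Theta_K$, $K>1$, and let $\psi_1(\cdot,\cdot;\theta)$ be bounded for each $\theta$. Then
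\begin{equation}\label{EQ:cond}
\psi_0(x,t;\theta)=E_\theta[\psi_1(x,T;\theta)\,|\,T>t,X=x].
\end{equation}
Further, there is a continuous real function $w$ on $\mathcal X\times\R\times(0,h(\infty))$, not depending on $\theta$, with the following properties. Put $t=\tx^\top\beta+\sigma z$ and $w_\theta(x,z)=w(x,t,h(z)/\sigma)$. Then
\begin{equation}\label{EQ:w}
\sigma(\psi_1-\psi_0)=w_\theta v,\qquad
\frac{\partial(\sigma\psi_0)}{\partial z}=-w_\theta v\,h,\qquad
\sigma^2\Lambda(\theta)=E\left[(w_\theta vv^\top)(X,\epsilon)\right].
\end{equation}
\end{lemma}

\begin{pf}
Subtracting (C2) for $B=\emptyset$ from (C2) for $(B,c)$ gives
$$
E_\theta\left[\psi_0(X,c;\theta)-\psi_1(X,T;\theta);\ T>c,\ X\in B\right]=0.
$$
This proves (\ref{EQ:cond}) for almost every $x$, and by continuity for every $x\in\mathcal X$. Put $a=\rho_0-\rho_1$. Differentiating (\ref{EQ:cond}) in $t$, we get
\begin{equation}\label{EQ:ode}
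\partial\psi_0/\partial t=\lambda_\theta(\psi_0-\psi_1)=\lambda_\theta\nabla a.
\end{equation}

Fix $(x,t)$, and regard $a$ and $\lambda=\lambda_\theta(t|x)$ as functions of $\theta$. Each difference quotient of $\psi_0$ in $t$ is a gradient in $\theta$. By (\ref{EQ:ode}) these quotients converge to $\lambda\nabla a$ uniformly on compact sets. So $\oint\lambda\,da=0$ along every closed piecewise smooth curve in $\Theta_K$, and hence also $\oint a\,d\lambda=0$. Since $\Theta_K$ is convex, there is a function $\Phi$ with $\nabla\Phi=a\nabla\lambda$.

The level set $\{\theta:\lambda=l\}$ is given by
$$
1\le\sigma\le K,\qquad \sigma l<h(\infty),\qquad \tx^\top\beta=t-\sigma h^{-1}(\sigma l).
$$
Solving for the intercept shows that it is a smooth graph over a convex set. So $\Phi$ is constant on it, that is, $\Phi=\varphi(\lambda)$.

Let $\theta(l)$ have scale one, zero slopes and intercept $t-h^{-1}(l)$. Then $\varphi(l)=\Phi(\theta(l))$ is differentiable. As $\nabla\lambda\ne0$, we obtain $a=\varphi'(\lambda)$. Thus $\varphi'(l)=a(\theta(l))$ is differentiable too, and
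$$
\nabla a=w\,\nabla\log\lambda,\qquad w(x,t,l)=l\varphi''(l).
$$
The intercept component of this equation at $\theta(l)$ shows that $w$ is jointly continuous. The first two identities in (\ref{EQ:w}) now follow from (\ref{EQ:v}) and (\ref{EQ:ode}).

Finally, $u_\theta=\nabla\log\lambda_\theta(T|X)-\int_{-\infty}^T\nabla\lambda_\theta(t|X)dt$. By Fubini's theorem and (\ref{EQ:cond}),
\begin{equation}\label{EQ:Lambda}
\Lambda(\theta)=-E_\theta\left[(\psi_1-\psi_0)(X,T;\theta)\,\nabla\log\lambda_\theta(T|X)^\top\right],
\end{equation}
which gives the third identity.
\end{pf}

The function $w$ may change sign and may vary freely with $x$ and $t$. The lower bound has to allow for both.

\subsection{Example (I): Known Scale and the Exponential Regression Model}\label{SEC:known}

Suppose that $\sigma=1$ is known, so that $\theta=\beta$. With extreme value errors this is the exponential regression model. Let $\alpha>0$, and let $k$ be a positive continuous function with $k(x)|\tx|$ bounded, such as the $\alpha$-th power of a normal density. Define
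$$
\rho_1=-\frac{k(x)}{\alpha}f(z)^\alpha,\qquad
\rho_0=-\frac{k(x)}{1+\alpha}\int_z^\infty f(y)^\alpha h(y)\,dy .
$$
Up to constants, $\rho_1$ is the density power divergence loss for the log life-time. The loss $\rho_0$ is chosen to satisfy (\ref{EQ:cond}), which is the imputation device of Buckley and James (1979).

\begin{proposition}\label{PROP:known}
This pair is censoring-free on $\R^{p+1}$, and its sensitivity is finite and does not depend on $\beta$. Under any censoring satisfying (B3), the true $\beta$ is the unique minimizer of the expected loss.
\end{proposition}

\begin{pf}
The losses and their gradients are bounded and continuous functions of $(x,z)$. Moreover,
$$
\Lambda=E[k(X)\tX\tX^\top]\;E[(f^{\alpha-2}f'^2)(\epsilon)]
$$
is positive definite and free of $\beta$. This gives (C1), (C3) and the claim on the sensitivity.

Condition on $X=x$ and $C=c$, and let $\mu$ and $\mu^*$ be the fitted and true values of $\tx^\top\beta$. Put $V(t)=-f(t-\mu)^{1+\alpha}/(1+\alpha)$ and $\ell(t)=f(t-\mu^*)/f(t-\mu)$. Apart from the factor $k(x)$, the derivative of the expected loss in $\mu$ is
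$$
-\int_{-\infty}^cV'\ell\,dt+V(c)\frac{S(c-\mu^*)}{S(c-\mu)}
=\int_{-\infty}^cV\,d\ell+V(c)\left\{\frac{S(c-\mu^*)}{S(c-\mu)}-\ell(c)\right\},
$$
where the terms in $V(c)$ are absent if $c=\infty$. It vanishes at $\mu=\mu^*$, which gives (C2).

If $\mu>\mu^*$, then $\ell$ is strictly decreasing. The ratio of survival functions is an average of $\ell$ over $(c,\infty)$, so it is smaller than $\ell(c)$. Since $V<0$, the derivative is positive. In the same way it is negative for $\mu<\mu^*$. Averaging over $(X,C)$ completes the proof.
\end{pf}

\subsection{Example (II): Estimating Equations without an Objective Function}\label{SEC:Z}

Let $\sigma$ be unknown. Put $k(x,z)=(1-|z|)_+\,v(x,z)/|\tx|$ and
$$
\psi_\delta=\delta\,k(x,z)-\int_{-\infty}^zk(x,y)h(y)\,dy.
$$
This is a weighted martingale estimating function of a familiar type (see Hjort, 1992). It is bounded, and by (\ref{EQ:comp}) it is unbiased under any censoring satisfying (B3). The derivation of (\ref{EQ:cond}) and (\ref{EQ:Lambda}) did not use the gradient property, so $\Lambda(\theta)=\sigma^{-1}E[kv^\top]$, which is positive definite. The sensitivity is therefore the same finite number for all $\beta$ and all $\sigma>0$. Thus the growth in (\ref{EQ:kappa}) is due to the requirement of an objective function.

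\subsection{Example (III): The Likelihood with a Clipped Hazard}\label{SEC:clip}

For a hazard value $l>0$, define
$$
\omega(l)=\min\left\{K^2l,\ 1,\ (2-4K^\kappa l)_+\right\},\qquad
a(l)=\int_0^l\frac{\omega(s)}{s}\,ds,\qquad b(l)=\int_0^l\omega(s)\,ds.
$$
The weight $\omega$ equals one on $[K^{-2},K^{-\kappa}/4]$ and vanishes beyond $K^{-\kappa}/2$. Let
\begin{equation}\label{EQ:clip}
\rho^K_\delta(x,t;\theta)=\frac1{|\tx|}\left\{\int_{-\infty}^tb(\lambda_\theta(s|x))\,ds-\delta\,a(\lambda_\theta(t|x))\right\}.
\end{equation}
The expression in braces is a survival score in the sense of Dawid and Musio (2014). The choice $a(l)=\log l$, $b(l)=l$ would give the negative log-likelihood.

\begin{proposition}\label{PROP:clip}
The pair $\rho^K$ satisfies (C1) and (C2) on $\R^{p+1}\times(0,\infty)$. Under any censoring satisfying (B3), the true parameter is the unique minimizer of its expected loss on this set.
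\end{proposition}

\begin{pf}
Differentiation under the integral is justified by (\ref{EQ:left}) and (\ref{EQ:vsize}), and gives
\begin{equation}\label{EQ:clippsi}
\sigma|\tx|\,\psi_\delta=\delta\,\omega\!\left(\frac{h(z)}\sigma\right)v(x,z)-\int_{-\infty}^z\omega\!\left(\frac{h(y)}\sigma\right)v(x,y)h(y)\,dy.
\end{equation}
So (C1) holds, and (C2) follows from (\ref{EQ:comp}).

The expected loss is finite, because $a$ and $b$ are bounded, $b(l)\le l$, and $X$ and $T$ are integrable. By (\ref{EQ:comp}), its value at $\theta$ exceeds its value at the true $\theta^*$ by
$$
E\left[\frac1{|\tX|}\int_{-\infty}^Z\int_{\lambda_{\theta^*}(t|X)}^{\lambda_\theta(t|X)}\left(1-\frac{\lambda_{\theta^*}(t|X)}{l}\right)\omega(l)\,dl\,dt\right].
$$
The inner integral is non-negative. For all sufficiently negative $t$, both $\omega(\lambda_{\theta^*}(t|x))$ and $P(Z\ge t|X=x)$ are positive. So the excess is zero only if, for almost every $x$, the two hazards agree on a half line. They are analytic in $t$, so they then agree everywhere, and $\theta=\theta^*$.
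\end{pf}

\section{Robustness: The Optimal Sensitivity}\label{SEC:main}

Example (III) suggests the exponents. Suppose that hazards above a level $l$ are ignored. At $\sigma=1$ only a fraction of about $l$ of the failures is used, so each has influence about $1/l$. At $\sigma=K$ a long survivor accumulates hazard until $h(z)=Kl$. The amount accumulated is of order $Kl$ in the Weibull model and $(Kl)^2$ in the log-normal model, and it is infinite in the log-logistic model once $Kl\ge1$. The two effects balance at $l\approx K^{-\kappa}$. The theorem shows that no other objective function improves on this by more than logarithmic factors.

\begin{theorem}\label{THM:main}
Assume (B1)--(B3). There is a $K_0$, depending only on the distributions of $X$ and $\epsilon$, such that the following hold for all $K\ge K_0$.
\begin{itemize}
\item[(i)] Every censoring-free objective function $\rho$ on $\Theta_K$ satisfies
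$$
\sup_{\theta\in\Theta_K}\Gamma(\rho,\theta)>K^\kappa(\log K)^{-3}.
$$
\item[(ii)] The objective function $\rho^K$ in (\ref{EQ:clip}) is censoring-free on $\Theta_K$, and
$$
\sup_{\theta\in\Theta_K}\Gamma(\rho^K,\theta)\le K^\kappa(\log K)^{8}.
$$
\end{itemize}
\end{theorem}

Call an influence function {\it equivariant} if it equals $\sigma$ times a function of $(x,z)$ alone. This is the case for every regression and scale equivariant estimator.

\begin{corollary}\label{COR:equiv}
Assume (B1)--(B3), and let $\rho$ be censoring-free on $\R^{p+1}\times(0,\infty)$. Then $\sup_\theta\Gamma(\rho,\theta)=\infty$. If the influence function of $\rho$ is equivariant, it is unbounded at every $\theta$.
\end{corollary}

\begin{pf}
Let $K\to\infty$ in Part (i). Under equivariance, $\Gamma(\rho,\theta)$ does not depend on $\theta$.
\end{pf}

For instance, take the density power divergence loss for the joint density of $(X,T)$, with normal covariates and $\alpha>0$. Its influence function is bounded and equivariant. So when $\sigma$ is unknown, no choice of loss for the censored subjects makes it censoring-free, in contrast to Proposition \ref{PROP:known}.

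\subsection{Proof of the Lower Bound}

Let $K$ be large. Throughout this subsection we suppose, for a contradiction, that $\rho$ is censoring-free on $\Theta_K$ and
$$
\Gamma(\rho,\theta)\le\Gamma_0:=K^\kappa L^{-3}\qquad\mbox{for all }\theta\in\Theta_K.
$$
Then Lemma \ref{LEM:weight} applies. We measure the curvature of the objective function by
$$
N(\theta)={\rm tr}\{\sigma^2\Lambda(\theta)\}=E\left[(w_\theta|v|^2)(X,\epsilon)\right]>0.
$$
We shall bound the curvature at any scale by the curvature at scale one, and then bound the latter by a small multiple of the former. Both steps move $\beta$, so the last task will be to keep it in a compact set.

By assumption $|\sigma\psi_1|\le\Gamma_0N(\theta)$, and by (\ref{EQ:cond}) the same holds for $\sigma\psi_0$. So (\ref{EQ:w}) gives, for all $x\in\mathcal X$ and all $z$, $y_1$, $y_2$,
\begin{eqnarray}
|w_\theta(x,z)|\,|v(x,z)|&\le&2\Gamma_0N(\theta),\label{EQ:point}\\
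\left|\int_{y_1}^{y_2}w_\theta(x,y)m(y)h(y)\,dy\right|&\le&2\Gamma_0N(\theta).\label{EQ:int}
\end{eqnarray}
The first bound allows us to discard small events. For any event $\mathcal E$ determined by $(X,\epsilon)$,
\begin{equation}\label{EQ:trunc}
E[|v|;\mathcal E^c]\le\frac1{4\Gamma_0}\qquad\Longrightarrow\qquad N(\theta)\le2E[w_\theta|v|^2;\mathcal E],
\end{equation}
because $\mathcal E^c$ contributes at most $N(\theta)/2$. Taking $\mathcal E$ compact and using the continuity of $w$, we see that $N$ is bounded on compact subsets of $\Theta_K$. We may therefore integrate over the intercept and define
$$
A(\beta,\sigma,D)=\int_{-D}^DN(\beta+se_0,\sigma)\,ds.
$$

Since $|v|$ is integrable and the first coordinate $X_1$ of $X$ has no atoms, we can fix $R\ge1$ and $\eta>0$ such that (\ref{EQ:trunc}) applies to each of the events
$$
\mathcal E_\xi=\{|X|\le R,\ |\epsilon|\le R,\ |X_1-\xi|\ge\eta\},\qquad\xi\in\R.
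$$
In the next two lemmas, ``$D$ large'' means that $D$ exceeds a number depending only on $K$, $R$ and the model. The constants hidden in $\lesssim$ do not depend on $K$, $R$, $\eta$ or $D$.

\begin{lemma}\label{LEM:down}
Let $(\beta,\sigma)\in\Theta_K$, $\xi\in\R$ and $\mathcal X_\xi=\{x\in\mathcal X:|x|\le R,\ |x_1-\xi|\ge\eta\}$. For each $x\in\mathcal X_\xi$, let $\beta^x$ be any vector with $\tx^\top\beta^x=\tx^\top\beta$. Then, for $D$ large,
$$
A(\beta,\sigma,D)\lesssim\Gamma_0\sup_{x\in\mathcal X_\xi}A(\beta^x,1,2D).
$$
\end{lemma}

\begin{pf}
Let $x\in\mathcal X_\xi$ and $|z|\le R$, and define $z'$ by $h(z')=h(z)/\sigma$. Consider the parameters
$$
\theta=(\beta+se_0,\sigma),\qquad\theta'=(\beta^x+(s+\sigma z-z')e_0,\,1).
$$
At the covariate $x$, the residual $z$ under $\theta$ and the residual $z'$ under $\theta'$ correspond to the same time and the same hazard. Hence $w_\theta(x,z)=w_{\theta'}(x,z')$. By (\ref{EQ:point}) and (\ref{EQ:vsize}), $|w_\theta(x,z)|\lesssim\Gamma_0N(\theta')$.

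Take $D$ larger than all the possible values of $|\sigma z-z'|$. Then
$$
\int_{-D}^D|w_\theta(x,z)|\,ds\lesssim\Gamma_0A(\beta^x,1,2D).
$$
Now integrate (\ref{EQ:trunc}), with $\mathcal E=\mathcal E_\xi$, over $s$, and use $E|v|^2\lesssim1$.
\end{pf}

\begin{lemma}\label{LEM:up}
For every $\beta$ and for $D$ large,
$$
A(\beta,1,2D)\lesssim\Gamma_0L^5K^{-2\kappa}\sup_{1\le\sigma\le K}A(\beta,\sigma,3D).
$$
\end{lemma}

\begin{pf}
Define $z_0<0$ by $h(z_0)=K^{-\kappa}$, and put $z_1=2L$. By (\ref{EQ:left}), $|z_0|\lesssim L$. Using (\ref{EQ:left}), (\ref{EQ:vsize}), $f\le h$ and $f(z)\lesssim e^{-z}$, we get
$$
E\left[|v|;\ \epsilon\notin[z_0,z_1]\right]\lesssim L^2K^{-\kappa}=1/(L\Gamma_0).
$$
So (\ref{EQ:trunc}) applies to $\{z_0\le\epsilon\le z_1\}$ when $K$ is large. Put
$$
q_x(z)=|v(x,z)|^2\,\frac{S(z)}{g(z)}\,I(z_0\le z\le z_1).
$$
Since $f\,dz=(S/g)\,dh$, we obtain $A(\beta,1,2D)\le2E\,Q(X)$, where
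$$
Q(x)=\iint w\big(x,\tx^\top\beta+s+z,h(z)\big)\,q_x(z)\,I(|s|\le2D)\,ds\,dh(z).
$$
As $E|\tX|^2<\infty$, it suffices to bound $|Q(x)|$ by $|\tx|^2$ times the right side of the lemma. We do this by rewriting $Q(x)$ as an integral along hazard curves of larger scale.

Let $\|\phi\|$ be the sum of the supremum norm and the total variation of a function $\phi$. This norm is submultiplicative and is not increased by a monotone change of variable. It is at most $3\sup|\phi|$ if $\phi$ is monotone or is the indicator of an interval. On $[z_0,z_1]$, each of the functions $z$, $g$ and $S/g$ has norm $\lesssim L$. For $S/g$, use (\ref{EQ:mills}) in the normal case and $S/g=1$ in the logistic case. Hence
\begin{equation}\label{EQ:q}
\|q_x\|\lesssim|\tx|^2L^5.
\end{equation}
Also, integration by parts and (\ref{EQ:int}) show that, on any compact interval,
\begin{equation}\label{EQ:parts}
\left|\int w_\theta(x,y)m(y)h(y)\phi(y)\,dy\right|\le2\Gamma_0N(\theta)\|\phi\|.
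\end{equation}

For $\sigma\ge1$, define $z_\sigma(y)\le y$ by $h(z_\sigma(y))=h(y)/\sigma$. Its derivative is $g(y)/g(z_\sigma(y))$, which lies in $(0,1]$. So both $z_\sigma(y)$ and $\sigma y-z_\sigma(y)$ are non-decreasing in $y$. Therefore, for every $r$, the function
$$
\phi_{r,\sigma}(y)=q_x(z_\sigma(y))\,I\big(|r+\sigma y-z_\sigma(y)|\le2D\big)
$$
also satisfies the bound (\ref{EQ:q}).

\medskip\noindent{\it Extreme value and normal errors.} Here $h$ is unbounded, and we substitute $z=z_K(y)$ and $s=r+Ky-z$. The variable $y$ ranges over a compact interval whose left end point $y_0>0$ satisfies $h(y_0)=K^{1-\kappa}$. For $D$ large, only $|r|\le3D$ contributes. Since $dh(z)=K^{-1}h(y)g(y)\,dy$,
$$
Q(x)=\frac1K\int_{-3D}^{3D}\int w_{(\beta+re_0,K)}(x,y)\,m(y)h(y)\;\phi_{r,K}(y)\frac{g(y)}{m(y)}\,dy\,dr.
$$
For $y\ge y_0$, the function $g/m=1/(y+1/g)$ is decreasing and at most $1/y_0$. So (\ref{EQ:parts}) gives
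$$
|Q(x)|\lesssim\frac{\Gamma_0|\tx|^2L^5}{Ky_0}\,A(\beta,K,3D).
$$
For extreme value errors, $y_0=L/2\ge1$. For normal errors, $y_0\ge K^{1/3}-1$ by (\ref{EQ:mills}). In both cases $1/(Ky_0)\lesssim K^{-2\kappa}$, as required.

\medskip\noindent{\it Logistic errors.} Here $h<1$, so the curves of scale $K$ do not reach the hazard values in question. We vary the scale instead. Fix $y\in[K^2,2K^2]$, and substitute $z=z_\sigma(y)$ and $s=r+\sigma y-z$, with $\sigma$ and $r$ as the new variables. For $z\in[z_0,z_1]$ we have $1/K\le h(z)\le h(y)<1$, so $\sigma\in[1,K]$. Also $|dh(z)|=h(y)\sigma^{-2}d\sigma$. Averaging the resulting identity over $y$, we get, for $D$ large,
$$
Q(x)=\frac1{K^2}\int_1^K\int_{-3D}^{3D}\int_{K^2}^{2K^2}w_{(\beta+re_0,\sigma)}(x,y)\,m(y)h(y)\;\frac{\phi_{r,\sigma}(y)}{m(y)}\,dy\,dr\,\frac{d\sigma}{\sigma^2}.
$$
On this range $m(y)=1+y/(1+e^y)$ is decreasing and at least one. So (\ref{EQ:parts}) gives
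$$
|Q(x)|\lesssim\Gamma_0|\tx|^2L^5K^{-2}\sup_{1\le\sigma\le K}A(\beta,\sigma,3D),
$$
which is the required bound for $\kappa=1$.
\end{pf}

Together, the two lemmas give a contraction by a factor of order $1/L$. This is not yet a contradiction, because $N$ could grow without bound as the intercept drifts away. The continuous covariate rules this out. Lemma \ref{LEM:down} lets us rotate the regression line about the point $x$, and we always rotate it to a tangent of a suitable parabola.

\bigskip
\begin{pf}[Proof of Theorem \ref{THM:main}(i)]
Fix $D$ large enough for both lemmas, and put $M=2D/\eta^2$. For $|\xi|\le R$ and $|\tau|\le1$, define $\beta(\xi,\tau)$ by
$$
\tx^\top\beta(\xi,\tau)=\tau M\left\{4R^2+x_1^2-(x_1-\xi)^2\right\}\qquad\mbox{for all }x\in\R^p.
$$
The right side is affine in $x_1$. It is the tangent at $\xi$ to the parabola $\tau M(4R^2+x_1^2)$. The set
$$
\mathcal B=\left\{\beta(\xi,\tau)+se_0:\ |\xi|\le R,\ |\tau|\le1,\ |s|\le2D\right\}
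$$
is compact. So $A^*=\sup\{A(\beta,\sigma,D):\beta\in\mathcal B,\ 1\le\sigma\le K\}$ is positive and finite.

Let $\beta=\beta(\xi,\tau)+se_0\in\mathcal B$ and $x\in\mathcal X_\xi$. Since $\eta^2\le(x_1-\xi)^2\le4R^2$,
$$
|\tx^\top\beta|\le M(4R^2+x_1^2-\eta^2)+2D=M(4R^2+x_1^2).
$$
Hence there is a $\tau'\in[-1,1]$ for which $\beta^x=\beta(x_1,\tau')$ satisfies $\tx^\top\beta^x=\tx^\top\beta$. The vectors $\beta^x$ and $\beta^x\pm2De_0$ all belong to $\mathcal B$. Splitting $[-3D,3D]$ into three equal parts, we get $A(\beta^x,\sigma',3D)\le3A^*$ for every $\sigma'\in[1,K]$.

Apply Lemma \ref{LEM:down} with these vectors $\beta^x$, and then apply Lemma \ref{LEM:up} to each of them. Taking the supremum over $\beta\in\mathcal B$ and $\sigma\in[1,K]$, we obtain
$$
A^*\lesssim\Gamma_0^2L^5K^{-2\kappa}A^*=A^*/L.
$$
The hidden constant depends only on the distributions of $X$ and $\epsilon$. For large $K$ this is a contradiction.
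\end{pf}

\subsection{Proof of the Upper Bound}

\begin{pf}[Proof of Theorem \ref{THM:main}(ii)]
By Proposition \ref{PROP:clip}, it remains to check (C3) and to bound the sensitivity. Fix $\theta\in\Theta_K$ and define $\zeta$ by $h(\zeta)=\sigma K^{-\kappa}/2$. The weight $\omega(h(z)/\sigma)$ vanishes for $z\ge\zeta$. For logistic errors we always have $\zeta\le0$.

We first bound (\ref{EQ:clippsi}). For $z\le0$, (\ref{EQ:left}) and (\ref{EQ:vsize}) give
$$
\omega\!\left(\frac{h(z)}{\sigma}\right)\frac{|v|}{|\tx|}\lesssim\min\{1,K^2h(z)\}(1+z^2)\lesssim L^2,
\qquad\int_{-\infty}^0\frac{|v|}{|\tx|}\,h\,dy\lesssim1.
$$
If $\zeta>0$, then $|v|/|\tx|\le g+m\lesssim L$ on $[0,\zeta]$. Also $\int_0^\zeta h\le h(\zeta)\le K^{1/2}$ for extreme value errors, and $\int_0^\zeta h\le h(\zeta)^2\le K^{2/3}$ for normal errors. Consequently,
\begin{equation}\label{EQ:psibound}
\sup_{x,t,\delta}|\sigma\psi_\delta|\lesssim\left\{\begin{array}{ll}L^2&\mbox{if }\zeta\le0,\\ LK^\kappa&\mbox{if }\zeta>0.\end{array}\right.
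\end{equation}

Next, (\ref{EQ:Lambda}) gives $\sigma^2\Lambda(\theta)=E[|\tX|^{-1}\omega(h(\epsilon)/\sigma)\,vv^\top]$. Define $\zeta'<0$ by
$$
h(\zeta')=\tfrac12\min\{h(0),h(\zeta)\},
$$
and let $U=[\zeta'-1/L,\zeta']$. Then $K^{-1}\lesssim h(\zeta')/\sigma\le K^{-\kappa}/4$, and so $|\zeta'|\lesssim L$ by (\ref{EQ:left}). On $U$ we have $g(0)\le g\lesssim L$, and hence $h\gtrsim h(\zeta')$. It follows that, on $U$, $f\gtrsim h(\zeta')$ and, for large $K$, $\omega(h/\sigma)=1$.

Put $\chi(z)=z+1/g(z)$. For a unit vector $d=(d_1,d_2)\in\R^{p+1}\times\R$, we have $d^\top v=g(z)\,\tx^\top(d_1+d_2\chi(z)e_0)$. The matrix $E[\tX\tX^\top/|\tX|]$ is positive definite, so
$$
d^\top\sigma^2\Lambda(\theta)\,d\gtrsim h(\zeta')\int_U|d_1+d_2\chi(z)e_0|^2dz
\ge\frac{h(\zeta')}{L}\left\{|d_1+d_2\bar\chi e_0|^2+\frac{d_2^2}{12L^2}\right\}.
$$
Here $\bar\chi$ is the mean of $\chi$ over $U$, and the last step uses $|\chi(z)-\chi(z')|\ge|z-z'|$. Since $|\bar\chi|\lesssim L$, we have $1\lesssim|d_1+d_2\bar\chi e_0|+L|d_2|$. So the term in braces is $\gtrsim L^{-4}$, and the smallest eigenvalue of $\sigma^2\Lambda(\theta)$ is $\gtrsim h(\zeta')L^{-5}$. This proves (C3).

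Finally, $h(\zeta')\ge K^{-\kappa}/4$ if $\zeta\le0$, and $h(\zeta')=h(0)/2$ if $\zeta>0$. In both cases (\ref{EQ:psibound}) gives $\Gamma(\rho^K,\theta)\lesssim K^\kappa L^7$, which implies the claim for large $K$.
\end{pf}

\section{Extensions}\label{SEC:ext}

\subsection{Joint Estimation of the Covariate Parameter}

Ghosh and Basu (2017) estimate a parameter $\gamma$ of the covariate distribution together with $\theta$. This does not avoid the lower bound. Suppose that $\gamma$ ranges over an open convex set and that $\mathcal X$ does not depend on it. Suppose also that (C1)--(C3) hold for $(\theta,\gamma)$, with the score of $(X,T)$ in place of $u_\theta$, that $\psi_1$ is bounded, and that $\Lambda$ is symmetric, as it is whenever it equals the Hessian.

The proof of Lemma \ref{LEM:weight} then shows that $\rho_0-\rho_1$ depends on $(\theta,\gamma)$ only through $\lambda_\theta$. By (\ref{EQ:ode}), the $\gamma$-component of $\psi_1$ does not depend on $t$, so it is uncorrelated with $u_\theta$. Thus $\Lambda$ is block diagonal. The influence function for $\theta$ is therefore the same as when $\gamma$ is fixed at its true value, and Theorem \ref{THM:main}(i) applies to it.

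\subsection{The Upper Bound when Censoring is Present}

Under censoring, the influence function of $\rho^K$ is $-\Lambda^{-1}\psi_\delta$, where $\Lambda$ is now formed from $\psi_\delta$ and the censored data score. Both are integrals with respect to the counting process martingale, which gives $\sigma^2\Lambda=E[\delta\,|\tX|^{-1}\omega\,vv^\top]$. The bound (\ref{EQ:psibound}) covers both values of $\delta$, and the eigenvalue bound used only negative residuals. So if $P(C\ge\tX^\top\beta\,|\,X)\ge\nu>0$ almost surely, then Theorem \ref{THM:main}(ii) holds with an extra factor $1/\nu$, for censored as well as uncensored outliers.

\section{Conclusion}\label{SEC:concl}

When the scale is known, the density power divergence for the log life-time can be freed from Stute's conditions while keeping its objective function and its uniformly bounded influence. When the scale is known only up to a factor $K$, the best smooth additive objective function has worst-case sensitivity $K^{1/2}$, $K^{2/3}$ or $K$ in the three standard AFT models, up to logarithmic factors.

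We have not determined the exact powers of $\log K$, and the bounds are not meant to be numerically sharp for small $K$. The lower bound concerns objective functions of the form (\ref{EQ:obj}) that are fixed before the data are seen. It does not cover procedures that use a preliminary scale estimate, an estimate of the conditional censoring distribution, or losses involving several subjects at once. A uniformly robust minimum divergence method for these models must therefore leave the class considered here.

\end{document}
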